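# Between Matching with Diversity Constraints and Matching with Regional Quotas: Exact Reductions and Their Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** School choice with overlapping diversity constraints and hospital-doctor matching with regional quotas are two standard models of constrained matching. Aziz, Gaspers, Sun and Walsh proposed a polynomial-time reduction from the first to the second. We show that it can turn an unstable outcome into a stable one, and we replace it by *exact* reductions in both directions. These add auxiliary agents, leave the strict preferences of the original agents untouched, and put the stable outcomes in bijection.

With at most $k$ types and at most $\Delta$ types per student, the reduction to regional quotas takes time $2^{O(\varphi)}$ times a polynomial, where $\varphi=k\log(1+\Delta^2/k)$. Without minimum quotas it is polynomial. It can be made either to preserve feasibility as well, or to use only disjoint regions of two hospitals and no minimum quotas. The converse reduction is always polynomial and uses two types. Under the Exponential Time Hypothesis the parameter $\varphi$ is sharp: for $n$ students, efficiently computable bounds on $k$ and $\Delta$ allow a polynomial-time exact reduction if $\varphi=O(\log n)$, and do not if $\varphi=\omega(\log n)$.

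## 1 Introduction

Many centralized markets restrict how their participants may be distributed. Two families of such restrictions have received particular attention.

In *school choice with diversity constraints*, a school bounds the number of students of each type from above and below [1, 7], and a student may have several types [16]. Chen, Ganian and Hamm [6] proved that checking the stability of a given outcome is coNP-hard, and that deciding whether a stable outcome exists is $\Sigma_2^P$-complete. They also showed that the latter problem is in NP if there are no minimum quotas, or if the number of types or the capacities are bounded by a constant.

In *hospital-doctor matching with regional quotas*, the bounds apply to sets of hospitals [9, 12]. Disjoint regions with maximum quotas form the basic case. Even there, strongly stable outcomes need not exist [13], and deciding their existence is NP-complete for regions of two hospitals [3, 10].

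Kamada and Kojima [14] related the two models when every student has one type. Aziz, Gaspers, Sun and Walsh [4] treated overlapping types. Their main result is a polynomial-time reduction to regional quotas, stated to preserve both feasibility and stability. It does preserve feasibility, but one direction of the stability statement [4, Proposition 3.3] is false (Example 1). Moreover, regional stability can be checked in polynomial time (Lemma 3.1). By the coNP-hardness result of [6], the statement therefore cannot be restored for all instances unless P = NP. This leaves open when a faithful reduction exists, how simple its regions can be, and whether it has a converse.

**Contributions.** We answer these questions for the stability concepts of [4]. Our reductions add auxiliary agents but never read the preferences of the original agents. At every preference profile they give a bijection between stable outcomes. Let there be $n$ students, at most $k$ types and at most $\Delta$ types per student, and put $\varphi=k\log(1+\Delta^2/k)$.

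1. Diversity constraints reduce to regional quotas in time $2^{O(\varphi)}$ times a polynomial, and in polynomial time without minimum quotas (Theorem 3.5). One version also preserves feasibility. Another uses only disjoint regions of two hospitals with maximum quota one. The construction of [4] uses overlapping regions, minimum quotas and regional priorities.
2. Arbitrary regional quotas reduce in polynomial time to diversity constraints with two types and no minimum quotas (Theorem 4.2).
3. Under the Exponential Time Hypothesis (ETH), no reduction as in item 1 is polynomial once efficiently computable bounds on $k$ and $\Delta$ give $\varphi=\omega(\log n)$ (Theorem 5.2). The threshold is thus $\log n/\log\log n$ for the number of types, and $\sqrt{\log n}$ for the number of types per student.

## 2 Model

### Markets

A *market* $I$ has finitely many agents and a nonempty finite set $\mathcal X$ of contracts, each owned by one agent. An *outcome* is a set $X\subseteq\mathcal X$, and $X_a$ denotes the contracts of agent $a$ in $X$. The market specifies which outcomes are *feasible*; these always satisfy $|X_a|\le1$. For each feasible $X$, it also specifies which contracts outside $X$ are *open* at $X$.

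A *profile* gives each agent a strict order on her contracts and the option of being unmatched. A contract is *acceptable* if its owner ranks it above that option. An *instance* is a market with a profile.

**Definition 1 (Stability).** A contract *blocks* a feasible outcome $X$ if it is open at $X$ and its owner prefers it to her assignment. An outcome is *stable* if it is feasible, contains only acceptable contracts, and is not blocked.

The next two kinds of market give Definitions 1 and 2 of [4]. We assume that contracts unacceptable to a school or hospital have been deleted.

### School choice with diversity constraints

In a *diversity market* the agents are students and the contracts are student-school pairs. Student $s$ has a set $\tau_s$ of types. School $c$ has a capacity, a strict priority order, and quotas $\underline\eta_c^t\le\overline\eta_c^t$ on its number of students of each type $t$. An outcome is feasible if each student has at most one contract and all capacities and quotas are respected.

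Let $X_c$ be the contracts of $X$ at $c$. A contract $x=(s,c)\notin X$ is open if there is a *witness* $W\subseteq X_c$, possibly empty, such that $c$ ranks $x$ above every member of $W$ and
$$X[x,W]=\bigl(X\setminus(X_s\cup W)\bigr)\cup\{x\}$$
is feasible.

Throughout, $k\ge\Delta\ge1$ are upper bounds on the number of types and on every $|\tau_s|$. Logarithms are binary. The parameter $\varphi(k,\Delta)=k\log(1+\Delta^2/k)$ satisfies
$$k\le\varphi\le\Delta^2\quad\text{if }k\le\Delta^2,\qquad\qquad \Delta^2\le\varphi\le2\Delta^2\quad\text{if }k\ge\Delta^2.\tag{1}$$

### Hospital-doctor matching with regional quotas

In a *regional market* the agents are doctors and the contracts are doctor-hospital pairs. Each hospital has a capacity and a strict priority order. A *region* is a set of hospitals with a minimum quota, a maximum quota, and a strict priority order on its contracts. An outcome is feasible if each doctor has at most one contract and all capacities and quotas are respected.

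A contract $y=(d,h)\notin Y$ is open if there is a witness $W\subseteq Y_h$ such that $Y[y,W]$ is feasible, and both $h$ and every region containing $h$ rank $y$ above all of $W$.

A regional market is *paired* if all of the following hold:

- the regions partition the hospitals into pairs;
- all capacities and maximum quotas are one, and all minimum quotas are zero;
- regional priorities extend the hospital priorities.

In a paired market, $(d,h)$ is open exactly when the region of $h$ holds no doctor other than $d$, or $h$ holds a doctor whom it ranks below $d$. Regional priorities play no role, and stability is the strong stability of Kamada and Kojima [13].

### Exact reductions

**Definition 2 (Exact reduction).** An *exact reduction* takes a market $I$ to a market $I'$ and a map $E$ from outcomes of $I$ to outcomes of $I'$, such that:

1. $I'$ has the agents of $I$ and some auxiliary agents with fixed preferences. The contracts of each original agent in $I'$ correspond one-to-one to her contracts in $I$. We identify them, so every profile of $I$ gives a profile of $I'$.
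2. $E(X)\cap\mathcal X=X$ for every outcome $X$ of $I$.
3. At every profile, the stable outcomes of $I'$ are exactly the outcomes $E(X)$ with $X$ stable in $I$.

The reduction *preserves feasibility* if two more conditions hold. First, $X$ is feasible exactly when $E(X)$ is. Second, there is a map $\pi$ from feasible outcomes of $I'$ to feasible outcomes of $I$ with $\pi(E(X))=X$ for all feasible $X$.

Running times cover the construction of $I'$ and the evaluation of $E$ and $\pi$.

## 3 Transforming Diversity Constraints into Regional Quotas

The reduction of [4] splits a school into one hospital for each set of types that occurs, and introduces a region for each type quota. A doctor can then displace only doctors with exactly her own types.

**Example 1.** A school $c$ has capacity two and maximum quota one for each of two types. It ranks $s_1\succ s_2\succ s_3$, with type sets $\{t_1,t_2\}$, $\{t_1\}$ and $\{t_2\}$ respectively. All three students accept $c$. The outcome $X=\{(s_2,c),(s_3,c)\}$ is blocked by $(s_1,c)$.

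In the instance built in [4], the three doctors have contracts with three different hospitals. The hospital of the first doctor is empty, so she can displace nobody. It also lies in two full regions, so she cannot enter. The image of $X$ is therefore stable, contrary to [4, Proposition 3.3].

In our construction, auxiliary doctors compute which contracts are open and adjust the hospitals accordingly. We first determine the cost of this computation.

### Recognizing open contracts

**Lemma 3.1.** *Whether a contract is open at a feasible outcome can be decided*

*(a) in polynomial time in a regional market;*

*(b) in polynomial time in a diversity market without minimum quotas;*

*(c) in time $2^{O(\varphi)}|I|^{O(1)}$ in any diversity market $I$.*

*Proof.* (a) Let $W$ be a nonempty witness for $y$ at $Y$, and let $y'\in W$. At each hospital, $Y[y,\{y'\}]$ has at least as many doctors as $Y[y,W]$ and at most as many as $Y$. It is therefore feasible. So it suffices to try witnesses of size at most one.

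(b) Removing students keeps an outcome feasible. It suffices to try the set of all lower-ranked contracts at the school.

(c) Consider $x=(s,c)$. If the departure of $s$ violates a minimum quota of her present school, then $x$ is not open. Otherwise let $\ell_t$ be the number of students of type $t$ at $c$, and put
$$\sigma_t=\ell_t+[t\in\tau_s]-\underline\eta_c^t\ge0,\qquad T^*=\{t\in\tau_s:\ell_t=\overline\eta_c^t\},$$
where $[\cdot]$ denotes the indicator. Call the students at $c$ ranked below $s$ *candidates*. A set $W$ of candidates, with $w_t$ members of type $t$, is a witness exactly when

- $w_t\le\sigma_t$ for all $t$,
- $w_t\ge1$ for all $t\in T^*$, and
- $W\neq\emptyset$ if $c$ is full.

If $T^*=\emptyset$, it suffices to try sets of size at most one. Otherwise the third condition follows from the second. An inclusion-minimal witness then has at most $|T^*|\le\Delta$ members, and so satisfies $\sum_t w_t\le\Delta^2$.

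Suppose $k\le\Delta^2$. Scan the candidates, maintaining all vectors $(w_t)_t$ of sum at most $\Delta^2$ attained by subsets of those scanned. By (1), the number of vectors is at most
$$\binom{k+\Delta^2}{k}\le\bigl(e(1+\Delta^2/k)\bigr)^k=2^{O(\varphi)}.$$
At the end, test each vector against the first two conditions.

Suppose $k>\Delta^2$. We use colour coding [2]. Give each type $t$ a set of $\min(\sigma_t,\Delta)$ *slots*. By [19], in time $2^{O(\Delta^2)}|I|^{O(1)}$ one can list colourings of the slots with $\Delta^2$ colours such that every set of at most $\Delta^2$ slots gets distinct colours in at least one of them.

For each colouring, scan the candidates while maintaining all reachable pairs consisting of the covered subset of $T^*$ and the set of used colours. A candidate is either skipped or added. To add her, go through her types one at a time and take, for each, a slot of that type with an unused colour. There are at most $2^{\Delta+\Delta^2}$ pairs at each step. Accept if $T^*$ becomes covered.

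An accepted set uses distinct slots, so it is a witness. Conversely, a minimal witness can be given at most $\Delta^2$ distinct slots, so some colouring leads to acceptance. By (1), the running time is as claimed. ∎

A *description* of a market is a Boolean circuit $\Gamma$ of NOT gates and binary OR gates. It has an input $m_x=[x\in X]$ for each contract, and pairwise distinct gates $f,o_x,g_x$ with values
$$f=[X\text{ is feasible}],\qquad o_x=[X\text{ is feasible and }x\text{ is open at }X],\qquad g_x=\neg m_x\wedge\neg o_x.$$
Exactly one of $m_x,o_x,g_x$ equals one. By the standard simulation of algorithms by circuits, a description can be constructed in polynomial time in cases (a) and (b), and in time $2^{O(\varphi)}|I|^{O(1)}$ in case (c).

### The construction

Our basic gadget is the non-existence example of Kamada and Kojima [13], which is also used for hardness proofs in [10]. In a paired market, doctors $(d,d')$ are *twisted* on a region $(z,z')$ if both accept both hospitals and
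$$z\succ_d z',\qquad z'\succ_{d'}z,\qquad d'\succ_z d,\qquad d\succ_{z'}d'.$$

**Lemma 3.2.** *If $(d,d')$ are twisted on $(z,z')$, then in every stable outcome the region holds a third doctor, or one of $d,d'$ is matched outside it.*

*Proof.* Suppose neither holds. If the region is empty, $(d,z)$ blocks. Otherwise it holds one of the contracts $(d,z),(d',z),(d',z'),(d,z')$, and the cyclically next one in this list blocks. ∎

Let $\Gamma$ describe a market $I$, and call its inputs and gates *nodes*. For each gate, introduce a *constraint* saying that its value is correct given its inputs. Add the constraint $f=1$. A constraint $\kappa$ involves at most three nodes and is given by its distinct satisfying assignments $\rho_1,\dots,\rho_q$, where $1\le q\le4$. An assignment to the nodes satisfies all constraints exactly when it is the evaluation of $\Gamma$ on a feasible outcome.

Create the following regions:

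- $\{y_v^0,y_v^1\}$ for each node $v$;
- $\{u_j,u_j'\}$ for $1\le j\le q$, separately for each constraint $\kappa$;
- $\{h_x,h_x'\}$ for each contract $x$.

The original contract $x$ becomes a contract between its owner and $h_x$. The tables give the auxiliary doctors and the priorities, best first. We omit the index $\kappa$ from $q,\rho_j,u_j,u_j'$ and $e_i$.

| doctor | acceptable hospitals |
|---|---|
| $p_v^\beta$, for each node $v$ and $\beta\in\{0,1\}$ | $y_v^\beta$; then, in any order, every $u_j$ whose constraint involves $v$ and has $\rho_j(v)=\beta$; then $h_x$, if $\beta=0$ and $v\in\{g_x,o_x\}$ |
| $e_0$, for each constraint | $u_1,\dots,u_q$ |
| $e_i$, for each constraint and $1\le i<q$ | $u_i',\ u_{i+1}'$ |
| $b_x$ | $h_x,\ h_x'$ |
| $b_x'$ | $h_x',\ h_x$ |

| hospital | priority order |
|---|---|
| $y_v^\beta$ | $p_v^\beta$ |
| $u_j$ | the $p$-doctors who list it, in any order; then $e_0$ |
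| $u_j'$ | $e_{j-1}$ if $j>1$; then $e_j$ if $j<q$ |
| $h_x$ | $p_{g_x}^0$, the owner of $x$, $p_{o_x}^0$, $b_x'$, $b_x$ |
| $h_x'$ | $b_x,\ b_x'$ |

Call all $e$-doctors and all doctors $p_{g_x}^0,p_{o_x}^0$ *required*. For each required doctor $d$, add a region $\{z_d,z_d'\}$ and a doctor $d'$ who lists only its two hospitals. Append these hospitals to the list of $d$, and make $(d,d')$ twisted on $(z_d,z_d')$. The resulting market $I'$ is paired and has $O(|\Gamma|)$ contracts.

Given $X$, let $\alpha$ be the evaluation of $\Gamma$ on $X$. Define $E(X)$ as follows.

- Each $p_v^{\alpha(v)}$ is at $y_v^{\alpha(v)}$.
- If $\alpha$ agrees with $\rho_j$ on a constraint, then $e_0$ is at $u_j$, $e_i$ is at $u_i'$ for $1\le i<j$, and $e_i$ is at $u_{i+1}'$ for $j\le i<q$.
- Hospital $h_x$ holds the owner of $x$, $p_{o_x}^0$ or $p_{g_x}^0$, according as $m_x$, $o_x$ or $g_x$ has value one.
- For each required $d$, doctor $d'$ is at $z_d'$.

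All other doctors are unmatched.

**Proposition 3.3.** *For any market with a description, $I'$ and $E$ form an exact reduction.*

*Proof.* Conditions 1 and 2 of Definition 2 hold by construction. Fix a profile.

We first show that every stable outcome $Y$ of $I'$ equals $E(X)$ for some feasible $X$. By Lemma 3.2, each required $d$ is matched outside $\{z_d,z_d'\}$. Stability then puts $d'$ at $z_d'$. Each region $\{y_v^0,y_v^1\}$ is occupied, since otherwise $(p_v^0,y_v^0)$ blocks. Let $\alpha(v)$ be the superscript of its occupied hospital.

Consider a constraint. Its $q$ required doctors fill its $q$ regions, so no $p$-doctor is in those regions. Say $e_0$ is at $u_j$. Working upward from region $1$ to region $j-1$, and downward from region $q$ to region $j+1$, we see that the other $e_i$ are placed as in the definition of $E$.

Suppose $\rho_j(v)=\beta\ne\alpha(v)$ for a node $v$ of this constraint. Then $p_v^\beta$ is neither at $y_v^\beta$ nor at a $u$-hospital. She prefers $u_j$ to her assignment and outranks $e_0$ there, contradicting stability. Hence $\alpha$ agrees with $\rho_j$. It satisfies all constraints, and so it is the evaluation of $\Gamma$ on a feasible outcome $X$.

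Consider a contract $x$. If $\alpha(g_x)=1$, then $h_x$ is the only place left for the required doctor $p_{g_x}^0$. Likewise, if $\alpha(o_x)=1$, then $p_{o_x}^0$ is at $h_x$. If $\alpha(m_x)=1$, both doctors are at their first choices. Since $(b_x,b_x')$ are twisted on $(h_x,h_x')$, Lemma 3.2 then places the owner of $x$ at $h_x$. Every region is now accounted for, and $Y=E(X)$.

Next let $X$ be any feasible outcome. Then $E(X)$ is feasible and fills every region. We check that no auxiliary doctor has a blocking contract.

- Doctors $p_v^{\alpha(v)}$ and the added doctors $d'$ have their first choices.
- Let $\beta\neq\alpha(v)$. The hospital $y_v^\beta$ and all $u$-hospitals listed by $p_v^\beta$ are empty and lie in regions held by other doctors. If she lists some $h_x$, she is matched there.
- Every $u_i$ other than the hospital $u_j$ of $e_0$ is empty and lies in a region held by another doctor.
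- A doctor $e_i$ with $i\ge1$ misses her first choice $u_i'$ only if $i\ge j$. If $i=j$, that hospital is empty and its region is held by $e_0$. If $i>j$, it holds $e_{i-1}$, who outranks her.
- Hospital $h_x$ holds a doctor who outranks $b_x$ and $b_x'$, and $h_x'$ is empty in a full region.

An original contract $x\notin X$ is open at $E(X)$ exactly when $h_x$ holds $p_{o_x}^0$, that is, exactly when $x$ is open at $X$. Original agents have the same assignments in $X$ and $E(X)$. Thus $E(X)$ is stable if and only if $X$ is. ∎

The empty outcome is feasible in every paired market, so preserving feasibility requires minimum quotas. Obtain $I''$ from $I'$ by two changes:

- Give each region $\{y_v^0,y_v^1\}$ minimum quota one.
- For each constraint $\kappa$ and each assignment $\rho$ to its nodes that violates it, add the region $\{y_v^{1-\rho(v)}:v\text{ occurs in }\kappa\}$. It has minimum quota one, maximum quota equal to its size, and any priority order.

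**Proposition 3.4.** *The market $I''$ and the map $E$ form an exact reduction that preserves feasibility.*

*Proof.* A feasible outcome $Y$ of $I'$ is feasible in $I''$ exactly when its occupied $y$-hospitals define an assignment satisfying all constraints. Hence $E(X)$ is feasible in $I''$ exactly when $X$ is feasible. We may take $\pi(Y)=\{x:y_{m_x}^1\text{ is occupied}\}$.

Each $y$-hospital has a single contract, which is its owner's first choice. A blocking move therefore never empties a $y$-hospital, and a move into one has an empty witness. So neither the new quotas nor the new priorities prevent a blocking move. A feasible outcome of $I''$ thus has the same blocking contracts in $I''$ as in $I'$. By Proposition 3.3, all stable outcomes of $I'$ are feasible in $I''$. The two markets therefore have the same stable outcomes. ∎

Together with Lemma 3.1, these propositions give the main result.

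**Theorem 3.5.** *Diversity markets admit*

*(a) an exact reduction to regional markets that preserves feasibility, and*

*(b) an exact reduction to paired regional markets.*

*Both take time $2^{O(\varphi(k,\Delta))}|I|^{O(1)}$. Both take polynomial time on markets without minimum quotas.*

In particular, with $n$ students and arbitrary quotas, the reductions are polynomial if $k=O(\log n/\log\log n)$ or if $\Delta=O(\sqrt{\log n})$.

**Remark.** No exact reduction of Example 1 to a regional market can use $\pi(Y)=Y\cap\mathcal X$. There, $E(X)$ is stable if $s_1$ finds $c$ unacceptable, and unstable otherwise. So the contract of $s_1$ is open at $E(X)$. By the proof of Lemma 3.1(a), it has a witness of size at most one. The resulting feasible outcome matches $s_1$ and at least one of $s_2,s_3$, so its restriction to $\mathcal X$ is infeasible.

## 4 Transforming Regional Quotas into Diversity Constraints

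Call a diversity market *simple* if it has two types, all maximum quotas are one, and there are no minimum quotas, and if each school has capacity at most two and at most three contracts. We reduce any market with a description $\Gamma$ to a simple one. The use of stable matchings to represent Boolean networks with feedback goes back to Mayr and Subramanian [18].

A *network* consists of gates and wires, and may contain cycles. Each wire leaves one gate and enters at most one gate. For a wire $e$, create a school $c_e$ of capacity one and two students, with $s_e\succ_{c_e}s_e'$. Their lists are as follows.

- Student $s_e$ lists the school of the gate that $e$ leaves, and then $c_e$.
- Student $s_e'$ lists $c_e$, and then the school of the gate that $e$ enters, if there is one.

There are three kinds of gate, each represented by one school.

| gate | inputs | outputs | capacity | priority order |
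|---|---|---|---|---|
| OR | $e_1,e_2$ | $e=e_1\vee e_2$ | 1 | $s_{e_1}',\ s_{e_2}',\ s_e$ |
| SPLIT | $e$ | $e_1=e,\ e_2=\neg e$ | 2 | $s_e',\ s_{e_1},\ s_{e_2}$ |
| port of $x$ | $\gamma_x$ | $\mu_x$ | 1 | $s_{\gamma_x}'$, the owner of $x$, $s_{\mu_x}$ |

The three students of a SPLIT have the type sets $\{t_1\},\{t_1,t_2\},\{t_2\}$, in priority order. All other students have no types. This is consistent because each auxiliary student lists at most one gate school. The original contract $x$ becomes a contract between its owner and its port.

A SPLIT negates a value, and two SPLITs in sequence duplicate one. Any circuit can therefore be built with linear overhead. A SPLIT whose first output is its own input is a *free bit*: its second output can take either value, and that value determines the value on the loop.

Assemble the network in three steps.

1. For each contract $x$, create a free bit and feed a copy $\gamma_x$ of it to the port of $x$.
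2. With an acyclic network, compute $m_x=\mu_x\wedge\neg\gamma_x$, evaluate $\Gamma$ on these values, and compute $a=f\wedge\bigwedge_x[\gamma_x=g_x]$.
3. With an OR and a SPLIT, form the loop $z=\neg(a\vee z)$.

The last loop has no solution if $a=0$, and exactly one if $a=1$.

For feasible $X$, set $\gamma_x=g_x(X)$ and $\mu_x=\gamma_x\vee[x\in X]$. Then $m_x=[x\in X]$ and $a=1$. These values extend uniquely to all wires so that the OR and SPLIT equations hold. Define $E(X)$ as $X$ together with the following assignments.

- If $e$ has value zero, $s_e$ is at her gate and $s_e'$ is at $c_e$.
- If $e$ has value one, $s_e$ is at $c_e$. Student $s_e'$ is unmatched if $e$ enters no gate, or is the second input of an OR whose first input is one. Otherwise she is at her gate.

For infeasible $X$, put $E(X)=X$.

**Proposition 4.1.** *For any market with a description $\Gamma$, this is an exact reduction to a simple market with $O(|\Gamma|)$ contracts. Each auxiliary student has at most two contracts.*

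*Proof.* Only condition 3 of Definition 2 needs proof. Consider an outcome of acceptable contracts with at most one contract per student. A student *applies* to a school if she is matched there or prefers it to her assignment. A school is *settled* if it holds exactly the students chosen by scanning its applicants in priority order and taking each one who still fits.

Without minimum quotas, a contract is open exactly when its student fits together with the higher-ranked students held by the school. By induction along each priority order, the outcome is stable exactly when all schools are settled.

Let $Y$ be stable and let $X=Y\cap\mathcal X$. Give wire $e$ the value one exactly when $s_e$ is not at her first choice. Since $c_e$ is settled, $s_e'$ applies to her gate exactly when $e$ has value one. Student $s_e$ always applies to her gate. We examine the three kinds of gate.

- An OR rejects its output student exactly when some input is one.
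- A SPLIT holds $s_{e_1}$ alone if its input is zero. It holds $s_e'$ and $s_{e_2}$ if its input is one.
- If $\gamma_x=1$, the port holds $s_{\gamma_x}'$, so $x\notin X$ and $\mu_x=1$. If $\gamma_x=0$, it holds either the owner of $x$ or $s_{\mu_x}$, so $\mu_x=[x\in X]$.

Thus all OR and SPLIT equations hold, $m_x=[x\in X]$, and $\mu_x=\gamma_x\vee[x\in X]$. The last loop forces $a=1$, so $X$ is feasible and $\gamma_x=g_x(X)$. The wire values are therefore those used to define $E(X)$. They determine the auxiliary students held by each school, and $Y=E(X)$.

Conversely, let $X$ be feasible and consist of acceptable contracts. By the same case analysis, every wire, OR and SPLIT school is settled in $E(X)$. The port of $x$ is settled if $g_x=1$ or $m_x=1$. If $o_x=1$, it holds $s_{\mu_x}$ and is settled exactly when the owner of $x$ does not apply. Hence $E(X)$ is stable exactly when no contract blocks $X$. ∎

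Lemma 3.1(a) and (b), with Propositions 3.3 and 4.1, now gives an equivalence.

**Theorem 4.2.** *There is a polynomial-time exact reduction from each of the following classes to each of the others: regional markets, paired regional markets, diversity markets without minimum quotas, and simple diversity markets.*

The removal of regional minimum quotas in [4, Section 4] concerns feasibility only. For stable outcomes, Theorem 4.2 removes minimum quotas, overlaps between regions and regional priorities at once.

## 5 Complexity Results

### Complexity of the reduction

We use two known results. First, ETH implies that for some $\delta>0$, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $O(2^{\delta N})$ [11].

Second, call a family $\mathcal Q$ of subsets of a nonempty set $B$ *detecting* if every $z:B\to\{0,1,2\}$ is determined by the sums $\sum_{e\in Q}z(e)$ for $Q\in\mathcal Q$. For an absolute constant $\lambda$, a detecting family of size at most
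$$\min\{|B|,\ \lambda|B|/\log(1+|B|)\}$$
can be constructed in polynomial time. This is due to Lindström [17]; see [5, Theorem 8]. The bound $|B|$ comes from taking singletons.

Bonamy et al. [5] introduced detecting families into ETH lower bounds, and Knop, Pilipczuk and Wrochna [15] used them to compress integer programs. We apply them to small matchings of a graph. This keeps type membership binary and controls $k$ and $\Delta$ together.

**Lemma 5.1.** *There are constants $\varepsilon>0$ and $\Delta_0$ with the following property. Given $k\ge\Delta\ge\Delta_0$ and a 3-CNF formula with $N\le\varepsilon\varphi(k,\Delta)$ clauses, one can construct a diversity instance and an outcome $X^*$ in time $2^{O(\sqrt N)}(\log k)^{O(1)}$. The instance has $2^{O(\sqrt N)}$ students, at most $k$ types, and at most $\Delta$ types per student. If the formula is unsatisfiable, $X^*$ is stable. If it is satisfiable, no outcome is stable.*

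*Proof.* By (1), replacing $k$ with $\min(k,\Delta^2)$ loses at most a factor of two in $\varphi$. After adjusting $\varepsilon\le1$, we may assume $k\le\Delta^2$, and hence $N\le\Delta^2$. Put
$$L=\lceil3N/\Delta\rceil=O(\sqrt N),\qquad w=\lceil\Delta/\sqrt k\rceil.$$
Then $w\le2\Delta/\sqrt k\le2\sqrt\Delta$ and $\varphi\le2k\log(1+w)\le2kw$. Consequently
$$\frac N{\log(1+w)}\le2\varepsilon k,\qquad Lw\le\frac{6\varepsilon kw^2}{\Delta}+w\le24\varepsilon\Delta+2\sqrt\Delta.\tag{2}$$

*Students.* Divide the clauses into $g\le\Delta/3+1$ nonempty groups of at most $L$ clauses each. For group $i$, let $P_i$ contain one student for each assignment to its variables that satisfies its clauses. Thus $|P_i|\le2^{3L}$. If some $P_i$ is empty, the formula is unsatisfiable, and we output a trivial instance with a stable outcome. Otherwise let $P=\bigcup_iP_i$.

Form a multigraph on the groups. For each variable, join consecutive groups in which it occurs by an edge labelled with that variable. There are at most $3N$ edges, and every degree is at most $6L$. For $p\in P_i$ and an edge $e$ at $i$, define the *bit of $p$ on $e$*. It is the value that $p$ gives the label of $e$ if $i$ is the smaller endpoint, and the complement of that value otherwise.

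Greedily partition the edges into at most $12L$ matchings. Cut these into at most $3N/w+12L$ *blocks* of size at most $w$. Take a detecting family of nonempty sets on each block, and let $\mathcal Q$ be the union of these families. Each block contributes at most $\min\{w,\lambda w/\log(1+w)\}$ sets.

*Types.* The students of $P_i$ share a *group type*. For each $Q\in\mathcal Q$ and $\beta\in\{0,1\}$ there is a *check type* $(Q,\beta)$. A student $p\in P_i$ has it if $Q$ contains an edge at $i$ and her bit on that edge is $\beta$. There is at most one such edge, because $Q$ is a matching.

Let $W$ contain exactly one student from each $P_i$. For an edge $e$, let $z(e)\in\{0,1,2\}$ be the sum of the bits of the two students at its endpoints. Then $W$ has $\sum_{e\in Q}z(e)$ students of type $(Q,1)$, and $2|Q|-\sum_{e\in Q}z(e)$ of type $(Q,0)$.

Call $W$ *good* if both numbers are at most $|Q|$ for every $Q$. This means that $\sum_{e\in Q}z(e)=|Q|$ for every $Q$. By the detecting property, it is equivalent to $z\equiv1$, which says that the chosen assignments agree on shared variables. A good set therefore exists exactly when the formula is satisfiable.

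*Schools.* The students of $P$ accept only a school $c$, of capacity $|P|+1$. A further student $s^*$ has all the group types and no others, and has top priority at $c$. At $c$, both quotas of group type $i$ equal $|P_i|$. If $\nu$ students have check type $(Q,\beta)$, its minimum quota is $\max(0,\nu-|Q|)$. The other quotas of $c$ are vacuous.

Finally, add two types $t_1,t_2$ and a three-student gadget in the manner of [6, Lemma 1].

| student | types | acceptable schools |
|---|---|---|
| $s^*$ | all group types | $c,\ c_2$ |
| $s_1$ | $t_1$ | $c_2,\ c_1$ |
| $s_2$ | $t_1,t_2$ | $c_1$ |
| $s_3$ | $t_2$ | $c_1,\ c_2$ |

School $c_1$ has capacity two and ranks $s_1\succ s_2\succ s_3$. School $c_2$ has capacity one and ranks $s^*\succ s_3\succ s_1$. Both have all maximum quotas equal to one and no minimum quotas.

*Counting types.* A group meets at most $6L$ blocks, so a student of $P$ has at most $1+6Lw$ types. Every other student has at most $\max(g,2)$. The total number of types is
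$$g+2+2|\mathcal Q|\le\frac\Delta3+3+\frac{6\lambda N}{\log(1+w)}+24Lw.$$
By (2) and $\Delta\le k$, the bounds $\Delta$ and $k$ are met once $\varepsilon$ is small enough and $\Delta_0$ is large enough.

*Stability.* When $c$ holds exactly $P$, the witnesses for $(s^*,c)$ are exactly the good sets. Let $X^*$ put $P$ at $c$, put $s^*$ at $c_2$, and put $s_1,s_3$ at $c_1$. This outcome is feasible. Neither $(s_1,c_2)$ nor $(s_2,c_1)$ is open, so only $(s^*,c)$ can block it. Hence $X^*$ is stable if the formula is unsatisfiable.

Now let the formula be satisfiable, and suppose a stable outcome exists. If $s^*$ is not at $c$, the group quotas put all of $P$ at $c$, and $(s^*,c)$ blocks. So $s^*$ is at $c$. There are two cases.

- Suppose $s_3$ is at $c_2$. Stability puts $s_1$ at $c_1$, which excludes $s_2$. Then $(s_3,c_1)$ blocks.
- Suppose $s_3$ is not at $c_2$. She is then at $c_1$, since otherwise $(s_3,c_2)$ blocks. Stability puts $s_1$ at $c_2$. Then $(s_2,c_1)$ blocks.

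Both cases are contradictions. ∎

**Theorem 5.2.** *Let $1\le\Delta(n)\le k(n)\le n$ be integer functions computable in time polynomial in $n$, and write $\varphi(n)=\varphi(k(n),\Delta(n))$. Let $\mathcal K$ consist of the diversity markets with at most $k(n)$ types and at most $\Delta(n)$ types per student, where $n$ is the number of students.*

*(a) If $\varphi(n)=O(\log n)$, then $\mathcal K$ has a polynomial-time exact reduction to regional markets.*

*(b) If $\varphi(n)=\omega(\log n)$, then it has none unless ETH fails.*

*(c) Suppose $\varphi(n)=\omega(\log n)$, and some polynomial-time map from instances over $\mathcal K$ to regional instances preserves whether a stable outcome exists. Then, for every $\delta>0$, unsatisfiability of 3-CNF formulas with $N$ clauses can be certified in nondeterministic time $O(2^{\delta N})$.*

*Proof.* Part (a) follows from Theorem 3.5.

For (b) and (c), fix a rational $\gamma>0$. Given a formula with $N$ clauses, put $n=2^{\lceil\gamma N\rceil}$. For all large $N$ we have $N\le\varepsilon\varphi(n)$, and also $\Delta(n)\ge\Delta_0$ by (1). Lemma 5.1, applied with $k(n)$ and $\Delta(n)$, then gives an instance with at most $n$ students. Add students without types or contracts until there are exactly $n$. The market now belongs to $\mathcal K$.

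For (b), apply the reduction and test the stability of $E(X^*)$ using Lemma 3.1(a). Since $E$ is injective, $E(X^*)$ is stable exactly when $X^*$ is, that is, exactly when the formula is unsatisfiable. For (c), apply the map, guess an outcome of the regional instance, and test its stability in the same way.

Either procedure takes time $n^{O(1)}=2^{O(\gamma N)}$, with a constant independent of $\gamma$. Since $\gamma$ is arbitrary, both claims follow. ∎

Taking $\Delta=k$ gives $\varphi=k\log(1+k)$, and hence the threshold $\log n/\log\log n$ for the number of types. Taking $k=n$ and using (1) gives the threshold $\sqrt{\log n}$ for the number of types per student.

### Complexity of finding a stable outcome

NP-completeness without minimum quotas is stated in [4] for two types and lists of length at most four. It is proved in [6] with constant bounds on the types, quotas and capacities. Proposition 4.1 gives the best possible list lengths.

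**Corollary 5.3.** *For simple markets, in which schools list at most three students, deciding whether a stable outcome exists is NP-complete even if students list at most two schools. Without minimum quotas, a stable outcome always exists if students list at most one school, or if schools list at most two students.*

*Proof.* Membership in NP follows from Lemma 3.1(b). Given a formula, take a market with one agent and one acceptable contract for each variable. Let the feasible outcomes be the satisfying assignments, and let no contract ever be open. This market has a description of linear size, and its stable outcomes are the satisfying assignments. Proposition 4.1 gives the hardness.

If students list at most one school, let each school scan its applicants in priority order and take each one who fits. If schools list at most two students, delete the contracts that are infeasible on their own. The constraints of each school then amount to a capacity, and the theorem of Gale and Shapley [8] applies. ∎

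## 6 Algorithm Design

Exact reductions transfer mechanisms as well as outcomes. Suppose a mechanism $\psi$ returns stable outcomes of $I'$ on some domain of profiles. Then $\psi(\succ)\cap\mathcal X$ is stable in $I$ and gives each original agent the same contract. Since $I'$ does not depend on the reports, the new mechanism is strategy-proof whenever $\psi$ is strategy-proof for the original agents.

If there are no minimum quotas and the construction may read the preferences, circuits are unnecessary. Two extra doctors then suffice to obtain the statement intended in [4].

**Proposition 6.1.** *From a diversity instance without minimum quotas, one can compute in polynomial time a regional instance with two auxiliary doctors, at most $3|\mathcal X|$ hospitals and no minimum quotas. Each $X\subseteq\mathcal X$ is feasible in one instance exactly when it is feasible in the other, and the two instances have the same stable outcomes.*

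*Proof.* Feasibility is a system of bounds $|X\cap B|\le q_B$. Here $B$ is the set of contracts of a student, of a school, or of a type at a school, and it is ordered by that student or school. Let $X$ be feasible and consist of acceptable contracts. A contract $x$ blocks $X$ exactly when it is acceptable, lies outside $X$, and, for every $B\ni x$, fewer than $q_B$ members of $X\cap B$ rank above it.

All hospitals below have capacity one. Give each contract $x$ its own hospital $h_x$, and turn each $B$ into a region with maximum quota $q_B$. For each acceptable $x$, add hospitals $z_x,z_x'$ and the following regions:

- $\{z_x,z_x',h_x\}$, with maximum quota one;
- $\{z_x,z_x'\}\cup\{h_y:y\text{ ranks above }x\text{ in }B\}$, with maximum quota $q_B$, for each $B\ni x$.

All the $z$-hospitals together form one more region, with maximum quota one. Two doctors $d,d'$ accept all $z$-hospitals, with twisted orders on every pair $(z_x,z_x')$. Regional priorities extend the hospital priorities.

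When the $z$-hospitals are empty, the added quotas follow from the original bounds. This proves the feasibility claim. If a $z$-hospital is occupied, the other auxiliary doctor is unmatched. Since $z_x$ and $z_x'$ lie in the same regions, the cycle in the proof of Lemma 3.2 gives a blocking contract. Every stable outcome is therefore a subset of $\mathcal X$.

Let $X\subseteq\mathcal X$ be feasible and consist of acceptable contracts. By construction, $d$ and $d'$ can enter $z_x$ or $z_x'$ exactly when $x$ blocks $X$ in the diversity instance. An original contract that blocks in the regional instance has an empty witness, so it also blocks in the diversity instance. Thus $X$ is stable in one instance exactly when it is stable in the other. ∎

## 7 Summary and Discussion

Up to auxiliary agents and polynomial overhead, regional quotas and diversity constraints without minimum quotas describe the same stable outcomes. Disjoint pairs of hospitals suffice on one side, and two types suffice on the other. Minimum quotas on overlapping types separate the models. They cost a factor $2^{O(k\log(1+\Delta^2/k))}$, and under ETH this exponent determines which efficiently computable bounds on $k$ and $\Delta$ permit a polynomial-time exact reduction.

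Two questions remain. Our general reductions pass through circuits, and we have not optimized the degree of the polynomial. A construction as small as that of Proposition 6.1 for instances with minimum quotas and few types would be useful in practice. Our gadgets also rely on full stability, so transferring the weaker concepts that guarantee existence will need a different argument.

## References

1. A. Abdulkadiroğlu and T. Sönmez. School choice: A mechanism design approach. *American Economic Review* 93, 2003.
2. N. Alon, R. Yuster and U. Zwick. Color-coding. *Journal of the ACM* 42, 1995.
3. H. Aziz, A. Baychkov and P. Biró. Summer internship matching with funding constraints. *AAMAS*, 2020.
4. H. Aziz, S. Gaspers, Z. Sun and T. Walsh. From matching with diversity constraints to matching with regional quotas. *AAMAS*, 2019. Numbering follows arXiv:2002.06748.
5. M. Bonamy, Ł. Kowalik, M. Pilipczuk, A. Socała and M. Wrochna. Tight lower bounds for the complexity of multicoloring. arXiv:1607.03432.
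6. J. Chen, R. Ganian and T. Hamm. Stable matchings with diversity constraints: Affirmative action is beyond NP. *IJCAI*, 2020. arXiv:2001.10087.
7. L. Ehlers, I. E. Hafalir, M. B. Yenmez and M. A. Yildirim. School choice with controlled choice constraints: Hard bounds versus soft bounds. *Journal of Economic Theory* 153, 2014.
8. D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly* 69, 1962.
9. M. Goto, A. Iwasaki, Y. Kawasaki, R. Kurata, Y. Yasuda and M. Yokoo. Strategyproof matching with regional minimum and maximum quotas. *Artificial Intelligence* 235, 2016.
10. K. Hamada and S. Miyazaki. Refined computational complexities of Hospitals/Residents problem with regional caps. arXiv:2107.03123.
11. R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.
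12. Y. Kamada and F. Kojima. Efficient matching under distributional constraints: Theory and applications. *American Economic Review* 105, 2015.
13. Y. Kamada and F. Kojima. Stability concepts in matching under distributional constraints. *Journal of Economic Theory* 168, 2017.
14. Y. Kamada and F. Kojima. Recent developments in matching with constraints. *American Economic Review* 107(5), 2017.
15. D. Knop, M. Pilipczuk and M. Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. arXiv:1811.01296.
16. R. Kurata, N. Hamada, A. Iwasaki and M. Yokoo. Controlled school choice with soft bounds and overlapping types. *Journal of Artificial Intelligence Research* 58, 2017.
17. B. Lindström. On a combinatorial problem in number theory. *Canadian Mathematical Bulletin* 8, 1965.
18. E. W. Mayr and A. Subramanian. The complexity of circuit value and network stability. *Journal of Computer and System Sciences* 44, 1992.
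19. M. Naor, L. J. Schulman and A. Srinivasan. Splitters and near-optimal derandomization. *FOCS*, 1995.
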